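\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}
\newcommand*{\E}{\mathbb E}
\newcommand*{\PP}{\mathbb P}
\newcommand*{\R}{\mathbb R}
\newcommand*{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp variance rates for truncated control variates with nonsmooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much smoothness of the payoff is needed to truncate the
control variates of Belomestny, H\"afner and Urusov. For the weak Euler
scheme with step $\Delta$, the linear terms leave a variance $O(\Delta)$
whenever the payoff and the coefficients are Lipschitz. The bound depends on
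the dimension only through Euclidean and Hilbert--Schmidt norms of the data.
For this scheme and the second order scheme, truncation at weight $k$ leaves
a variance $O(\Delta^{\min(s,k)})$ for payoffs of H\"older class $s$, if the
coefficients are in $C_b^k$ (and in $C_b^2$ for the second order scheme).
If they are in $C_b^{\max(k,2)}$, a jump across a smooth noncharacteristic
hypersurface gives $O(\Delta^{1/2})$, and a kink gives $O(\Delta^{3/2})$ for
$k\ge2$. The diffusion may be degenerate. The exponents are sharp when there
are more than $k$ driving noises.
\end{abstract}
\maketitle

\section*{Introduction}
Consider the $d$-dimensional equation
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad t\in[0,T],
\]
driven by an $m$-dimensional Brownian motion. Suppose that $\E f(X_T)$ is to
be computed by Monte Carlo, using a weak scheme with step $\Delta$ and
finitely valued increments. Expanding each martingale difference of the
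discretised payoff in orthogonal polynomials of the current increment gives a
control variate that removes all the variance \cite{BHNU}. Its size, however,
is exponential in $m$.

Belomestny, H\"afner and Urusov \cite{BHU} proposed keeping $m$ terms per step
for the weak Euler scheme and $m(m+1)$ for the second order scheme. They
showed that the remaining variance is $O(\Delta)$ in the first case, if
$\sigma$ is bounded and $f,\mu,\sigma$ have two bounded derivatives. It is
$O(\Delta^2)$ in the second case, if $\mu,\sigma$ are bounded with five
bounded derivatives and $f$ has three. Their proof bounds each discarded
coefficient uniformly. For data with one bounded derivative this gives only
$O(1)$. Common payoffs have kinks or jumps, so it is natural to ask:
\emph{how much smoothness does truncation really need?}

We show that the payoff needs exactly one derivative less on the H\"older
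scale, and that much less is needed from the coefficients.
\begin{itemize}
\item For the weak Euler scheme, Lipschitz $f,\mu,\sigma$ give
$O(\Delta)$. The bound involves only $T$, the Lipschitz constants and the size
of $(\mu,\sigma)(x_0)$, with matrices measured in the Hilbert--Schmidt norm
(Theorem~\ref{th:lip}).
\item For the second order scheme, $O(\Delta^2)$ holds when
$\mu,\sigma\in C_b^2$ and $f$ has a bounded Lipschitz gradient. Two derivatives
of $\mu,\sigma$ already enter the definition of this scheme.
Theorem~\ref{th:holder} treats all truncation levels and H\"older classes.
\item For the second order scheme with $C_b^2$ coefficients, digital and call
payoffs give $O(\Delta^{1/2})$ and $O(\Delta^{3/2})$, provided the noise is
transversal to the singular set (Theorem~\ref{th:kink}).
\end{itemize}
Theorem~\ref{th:lower} gives matching lower bounds. All results concern the
truncation error with exact coefficients. We do not study the discretisation
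bias or the regression error.

The closest results for rough payoffs concern Gaussian increments. For
Lipschitz data, the counterpart of Theorem~\ref{th:lip} is the
$L^2$-regularity theorem of Zhang \cite{Z}. We borrow its idea that the
gradient of the value function is nearly a martingale. Rates for discrete
delta and delta--gamma hedging of irregular payoffs are due to Gobet and Temam
\cite{GT}, Geiss and Geiss \cite{GG}, and Gobet and Makhlouf \cite{GM}.
Truncations of the Gaussian Hermite expansion are studied in \cite{AAO,NYY}.
For discrete increments, the residual of the linear control variate is the
orthogonal martingale of random walk approximations to backward equations
\cite{BDM}. Tanaka \cite{Ta} recently proved an $O(\Delta)$ bound for its
second moment and found its limit law, for a random walk as the forward
process and a solution with five bounded derivatives. The Gaussian proofs rest
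on the Malliavin chain rule or on smoothing by the heat kernel. A lattice walk
has neither: it never damps an oscillation with the period of the lattice.

Section~\ref{sec:rep} fixes the schemes and the control variates.
Section~\ref{sec:smooth} gives an estimate for smoothed data. The truncation
results are stated in Section~\ref{sec:trunc}, and Section~\ref{sec:proofs}
contains the proofs.

\section{Weak schemes and their control variates}\label{sec:rep}
Let $\Delta=T/J$ and $h=\sqrt\Delta$. We write $|\cdot|$ for Euclidean and
Hilbert--Schmidt norms, and $\|\cdot\|_2$, $\|\cdot\|_4$, $\|\cdot\|_{4/3}$
for Lebesgue norms of random variables. The class $C_b^r$ consists of the
bounded functions with bounded continuous derivatives up to order $r$. For
$s=n+s'$ with $n\in\mathbb N_0$ and $s'\in(0,1]$, put
\[
[f]_s=\sum_{l=1}^n\sup|D^lf|+\sup_{x\ne y}\frac{|D^nf(x)-D^nf(y)|}{|x-y|^{s'}}.
\]
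In particular, $[f]_1$ is the Lipschitz constant.

From now on $X_j=\Phi(X_{j-1},\zeta_j)$, $X_0=x_0$, denotes the scheme. The
$\zeta_j$ are i.i.d., they generate the filtration $(\mathcal G_j)$, and
\begin{equation}\label{eq:Phi}
\Phi(x,\zeta)=x+h\sigma(x)\xi+h^2b_2(x,\zeta)+h^3b_3(x,\zeta)+h^4b_4(x).
\end{equation}
We consider the two schemes of \cite[Chapter~14]{KP} used in \cite{BHU}.

(W1) \emph{Weak Euler scheme.} Here $\zeta=\xi$ is uniform on $\{-1,1\}^m$,
$b_2=\mu$ and $b_3=b_4=0$.

(W2) \emph{Second order scheme.} Here $\zeta=(\xi,(V^{il})_{i<l})$ has
independent coordinates, with $\PP(\xi^i=\pm\sqrt3)=\frac16$,
$\PP(\xi^i=0)=\frac23$ and $\PP(V^{il}=\pm1)=\frac12$. Set $V^{li}=-V^{il}$
for $i<l$ and $V^{ii}=-1$. Let $\sigma_i$ be the columns of $\sigma$, let
$\mathcal L^i=\sigma_i\cdot\nabla$, and let $\mathcal L^0$ be the generator of
the diffusion. Then
\[
b_2=\mu+\tfrac12\sum_{i,l}\mathcal L^i\sigma_l\,(\xi^i\xi^l+V^{il}),\quad
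b_3=\tfrac12\sum_i(\mathcal L^0\sigma_i+\mathcal L^i\mu)\,\xi^i,\quad
b_4=\tfrac12\mathcal L^0\mu .
\]
In both cases $\E b_2=\mu$ and $\E b_3=0$.

Let $H_0=1$, $H_1(y)=y$ and $H_2(y)=(y^2-1)/\sqrt2$. The functions of $\zeta$
have the orthonormal basis
\[
H_\alpha(\zeta)=\prod_iH_{o_i}(\xi^i)\prod_{i<l}(V^{il})^{v_{il}},
\qquad\text{with weight }|\alpha|=\sum_io_i+2\sum_{i<l}v_{il}.
\]
Here $o_i\le1$ and $v_{il}=0$ for (W1), while $o_i\le2$ and $v_{il}\le1$ for
(W2). The span $\mathcal P_k$ of the $H_\alpha$ with $|\alpha|\le k$ contains
every polynomial of weighted degree at most $k$, where $\xi^i$ has degree $1$
and $V^{il}$ has degree $2$. For $k\ge1$, the control variate truncated at
weight $k$ is
\[
M^{k}=\sum_{j=1}^J\sum_{1\le|\alpha|\le k}a_{j,\alpha}(X_{j-1})H_\alpha(\zeta_j),
\qquad a_{j,\alpha}(x)=\E[f(X_J)H_\alpha(\zeta_j)\mid X_{j-1}=x].
\]
The choices in \cite{BHU} are $k=1$ for (W1) and $k=2$ for (W2). For a random
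variable $F$, set
\begin{equation}\label{eq:R}
R_k(F)=\sum_{j=1}^J\sum_{|\alpha|>k}
\E\bigl(\E[FH_\alpha(\zeta_j)\mid\mathcal G_{j-1}]\bigr)^2 .
\end{equation}
By orthogonality, $\Var[f(X_J)-M^k]=R_k(f(X_J))$. Since $R_k$ is the squared
norm of an orthogonal projection,
\begin{equation}\label{eq:tri}
R_k(F)^{1/2}\le R_k(F')^{1/2}+\|F-F'\|_2 .
\end{equation}

\section{A smoothness theorem for regularised schemes}\label{sec:smooth}
For an integer $r\ge1$ we use the assumption
\begin{itemize}
\item[(C$_r$)] $\mu,\sigma\in C_b^r$, and $r\ge2$ in the case (W2).
\end{itemize}
Fix a real Schwartz function $\omega$ on $\R^d$ whose Fourier transform equals
$1$ near the origin, and put $\omega_h=h^{-d}\omega(\cdot/h)$. Convolving
$\sigma,b_2,b_3,b_4$ in $x$ with $\omega_h$ in \eqref{eq:Phi} gives a map
$\tilde\Phi$ and a chain $\tilde X$ started at $x_0$. This chain is used only
in proofs. Put
\[
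\lambda_n=h^{(n-k)^+},\qquad \rho(u)=(1+|u|^2)^{-d-1},\qquad N=k+2d+1.
\]

\begin{theorem}\label{th:smooth}
Assume (C$_r$) with $r\ge k$, and let $\Delta$ be small enough. Then
$\|X_J-\tilde X_J\|_2\le Ch^r$. Moreover, every smooth $\varphi$ with bounded
derivatives of all positive orders satisfies
\[
R_k(\varphi(\tilde X_J))\le C\Delta^k\sum_{n=1}^N\lambda_n^2\,
\E\int_{\R^d}\rho(u)\,|D^n\varphi(\tilde X_J+hu)|^2\,du .
\]
The constant $C$ and the threshold for $\Delta$ depend only on $d,m,r,T$ and
the $C_b^r$-norms of $\mu,\sigma$.
\end{theorem}

Two features matter here. Each derivative beyond the $k$-th carries a factor
$h$, so $\varphi$ may be a rough payoff smoothed at scale $h$. Also, the
derivatives are averaged near $\tilde X_J$, so a singularity counts only with
the probability of ending near it.

\section{Variance left by the truncated control variates}\label{sec:trunc}
\subsection{Weak Euler scheme}
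Let $A=(\mu,\sigma)$, a map with values in $\R^{d\times(1+m)}$.

\begin{theorem}\label{th:lip}
Consider (W1), and suppose that $|A(x)-A(y)|\le L|x-y|$ for all $x,y$. Then,
for $0<s\le1$ and all $d,m,J$,
\[
\Var[f(X_J)-M^1]\le C\,[f]_s^2\,\bigl(|A(x_0)|^2\Delta\bigr)^s,
\]
where $C$ depends only on $L$ and $T$.
\end{theorem}

\begin{discussion}
The number $2^m-m-1$ of discarded terms per step does not appear in the
bound. The theorem covers Lipschitz basket and maximum payoffs, and
degenerate or linearly growing coefficients.

The proof uses a lazy scheme, which refreshes its coefficients only partly, by
a random fraction. When the fraction is zero, two consecutive increments can
be exchanged. As in Stein's method of exchangeable pairs, we use this
symmetry to compare two expectations: a discarded coefficient, and the
fluctuation of a retained coefficient one step later.
\end{discussion}

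\subsection{Higher weights and the second order scheme}
\begin{theorem}\label{th:holder}
Consider (W1) or (W2), and assume (C$_r$) for some $r\ge k$. Then, for every
$s>0$,
\[
\Var[f(X_J)-M^k]\le C\,[f]_s^2\,\Delta^{\min(s,k)},
\]
where $C$ depends only on $d,m,r,s,T$ and the $C_b^r$-norms of $\mu,\sigma$.
\end{theorem}

Payoffs that are singular only on a hypersurface gain another factor
$\Delta^{1/2}$. We use the convention $y_+^0=1_{\{y>0\}}$.

\begin{theorem}\label{th:kink}
Consider (W1) or (W2), and assume (C$_r$) with $r=\max(k,2)$. Let
$f=f_0+c\,\ell_+^p$, where $p\in\mathbb N_0$, $[f_0]_k<\infty$ and
$c,\ell\in C_b^\infty$. Suppose that, for some $c_0>0$,
\begin{equation}\label{eq:nonchar}
|\sigma^\top\nabla\ell|\ge c_0\quad\text{on }\{|\ell|\le c_0\}.
\end{equation}
Then $\Var[f(X_J)-M^k]\le C\Delta^{\min(p+1/2,\,k)}$, with $C$ independent of
$J$.
\end{theorem}

\begin{remark}
(i) Let $\iota\in C_b^\infty(\R)$ be nondecreasing and equal to the identity on
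$[-1,1]$. Taking $\ell(x)=\iota(a\cdot x-a_0)$ covers the digital payoff
$1_{\{a\cdot x>a_0\}}$ and the call payoff $(a\cdot x-a_0)_+$, provided
$|\sigma^\top a|$ is bounded below in a strip around $\{a\cdot x=a_0\}$.

(ii) The complexity analysis in \cite{BHU} uses $J\asymp\varepsilon^{-1/2}$ and
$N_0\gtrsim\varepsilon^{-5/4}$ testing paths. A truncation variance
$O(\Delta^{3/2})$ then contributes
$O(\Delta^{3/2}/N_0)=O(\varepsilon^2)$. So for this term the call payoff is
already smooth enough. The bias and the regression error in that analysis
still require their own assumptions.
\end{remark}

\subsection{Lower bounds}
\begin{theorem}\label{th:lower}
Let $d=m\ge k+1$, $\mu=0$, $\sigma=I$ and $x_0=0$. For both schemes and all
large $J$, the following hold with positive constants independent of $J$.

(i) For every $s>0$,
$\ \sup_{[f]_s\le1}\Var[f(X_J)-M^k]\gtrsim\Delta^{\min(s,k)}$.

(ii) For every integer $0\le p<k$, the payoff
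$f(x)=\iota(x^1+\dots+x^m)_+^p$ satisfies
$\Var[f(X_J)-M^k]\gtrsim\Delta^{p+1/2}$.
\end{theorem}

Thus the rate $\Delta^k$ holds on the H\"older class of order $s$ exactly when
$s\ge k$. For a general Lipschitz payoff, no fixed truncation level $k<m$
guarantees a better order than $k=1$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{th:smooth}}
Throughout, $\E_\zeta$ is the expectation over one increment. Put
$\Psi(x,\zeta)=\tilde\Phi(x,\zeta)-x$.

\emph{Step 1: regularisation.} All moments of $\omega$ of positive order
vanish. Hence $a\in C_b^n$ implies $|a-a*\omega_h|\lesssim h^n$ and
$|D^l(a*\omega_h)|\lesssim h^{-(l-n)^+}$. The functions $\sigma$ and
$\E_\zeta b_2=\mu$ lie in $C_b^r$, while $b_2\in C_b^{r-1}$ and, for (W2),
$b_3,b_4\in C_b^{r-2}$. Therefore
\begin{gather}
|\Phi-\tilde\Phi|\lesssim h^{r+1},\qquad
|\E_\zeta(\Phi-\tilde\Phi)|\lesssim h^{r+2},\notag\\
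\lambda_n|D^n\Psi|\lesssim h,\qquad
\lambda_n|\E_\zeta D^n\Psi|\lesssim h^2\qquad(0\le n\le N).\label{eq:Psi}
\end{gather}
It follows that
$\E|X_j-\tilde X_j|^2\le(1+C\Delta)\E|X_{j-1}-\tilde X_{j-1}|^2+Ch^{2r+2}$,
which proves the first claim.

\emph{Step 2: a one-step inequality.} We use a discrete form of Bernstein's
method. Let $q_J=\varphi$ and $q_{j-1}=\E_\zeta q_j(\tilde\Phi(\cdot,\zeta))$.
Collect the derivatives in the vector
$g_j=(\lambda_{|\nu|}\partial^\nu q_j)_{1\le|\nu|\le N}$, and set
\[
\bar g_j(y)=\E_\zeta g_j(\tilde\Phi(y,\zeta)),\qquad
\Gamma_j(y)=\E_\zeta|g_j(\tilde\Phi(y,\zeta))-\bar g_j(y)|^2 .
\]
By the chain rule, a derivative of order $n$ of $q_j\circ\tilde\Phi$ equals the
same derivative of $q_j$ at $\tilde\Phi$, plus a sum of products. Each product
consists of a derivative of $q_j$ of some order $n_0\ge1$ and $t\ge1$
derivatives of $\Psi$ of orders $n_1,\dots,n_t\ge1$, where
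$\sum_{i=0}^t(n_i-1)=n-1$. The function $y\mapsto(y-k+1)^+$ is superadditive on
$[0,\infty)$, so $\lambda_n\le\prod_{i=0}^t\lambda_{n_i}$. By \eqref{eq:Psi},
\[
g_{j-1}(y)=\E_\zeta\bigl[(I+B(y,\zeta))\,g_j(\tilde\Phi(y,\zeta))\bigr],
\qquad |B|\lesssim h,\quad|\E_\zeta B|\lesssim h^2 .
\]
Hence $|g_{j-1}|\le(1+C\Delta)|\bar g_j|+Ch\sqrt{\Gamma_j}$. For small $h$ this
gives
\begin{equation}\label{eq:bern}
|g_{j-1}|^2\le(1+C\Delta)|\bar g_j|^2+\tfrac14\Gamma_j .
\end{equation}

\emph{Step 3: a square function estimate near the chain.} Define
\[
I_j=\E\int\rho(u)|g_j(\tilde X_j+hu)|^2du,\qquad
G_j=\E\int\rho(u)\Gamma_j(\tilde X_{j-1}+hu)\,du .
\]
We claim that
\begin{equation}\label{eq:square}
\max_jI_j+\sum_{j=1}^JG_j\lesssim I_J .
\end{equation}
Fix $x$ and let $\Xi(u)=u+(\Psi(x+hu,\zeta)-\Psi(x,\zeta))/h$. Then
$\tilde\Phi(x,\zeta)+h\Xi(u)=\tilde\Phi(x+hu,\zeta)$. By \eqref{eq:Psi},
\[
|\Xi(u)-u|\lesssim h|u|,\quad|\E_\zeta\Xi(u)-u|\lesssim h^2|u|,\quad
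|D\Xi-I|\lesssim h,\quad|\E_\zeta D\Xi-I|\lesssim h^2 .
\]
So $\Xi$ is a diffeomorphism for small $h$. For $n\le2$ and
$|u'-u|\le|u|/2$ we have $|D^n\rho(u')|\lesssim\rho(u)(1+|u|)^{-n}$. Taylor's
formula therefore shows that $w=\rho(\Xi(u))\det D\Xi(u)/\rho(u)$ satisfies
$|w-1|\lesssim h$ and $|\E_\zeta w-1|\lesssim h^2$, uniformly in $x$ and $u$.
A change of variables gives
\[
\int\rho(u)|g_j(\tilde\Phi(x,\zeta)+hu)|^2du
=\int\rho(u)\,w\,|g_j(\tilde\Phi(x+hu,\zeta))|^2du .
\]
Put $y=x+hu$ and expand the square around $\bar g_j(y)$. The cross term has
expectation $O(h|\bar g_j|\sqrt{\Gamma_j})$, so
\[
\E_\zeta\bigl[w\,|g_j(\tilde\Phi(y,\zeta))|^2\bigr]
\ge(1-C\Delta)|\bar g_j(y)|^2+\tfrac34\Gamma_j(y).
\]
Take $x=\tilde X_{j-1}$ and combine this with \eqref{eq:bern}. We obtain
$I_{j-1}+\frac12G_j\le(1+C\Delta)I_j$, which implies \eqref{eq:square}.

\emph{Step 4: approximation by polynomials.} Fix $x$ and $j$, and write
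$\tilde\sigma=(\sigma*\omega_h)(x)$. For a large constant $C_0$, let
\[
K(x)=\sup\{\lambda_n|D^nq_j(y)|:\ 1\le n\le k+d+1,\ |y-x|\le C_0h\}.
\]
We use the Sobolev embedding $W^{d,2}\subset L^\infty$ on balls in the variable
$u$. Since $\lambda_nh^l\le\lambda_{n+l}$ and
$|\tilde X_j-\tilde X_{j-1}|\lesssim h$, it gives
\begin{equation}\label{eq:K}
\E K(\tilde X_{j-1})^2\lesssim I_j .
\end{equation}
For two possible values $\xi,\xi'$ of the increment, put
\[
\Theta_{\xi,\xi'}(u)=D^kq_j(x+hu+h\tilde\sigma\xi)-D^kq_j(x+hu+h\tilde\sigma\xi').
\]
Let $|u|\le C_1:=2k\sup|\sigma*\omega_h|$. Then
$\tilde\Phi(x+hu,\zeta)=x+hu+h\tilde\sigma\xi+O(h^2)$. Moreover $\zeta$ takes
finitely many values, and $h^lD^{k+l}q_j$ is part of $g_j$. Hence
\[
|D_u^l\Theta_{\xi,\xi'}(u)|\lesssim\sqrt{\Gamma_j(x+hu)}+hK(x),\qquad 0\le l\le d .
\]
The Sobolev embedding now yields
\[
\sup_{|u|\le C_1}|\Theta_{\xi,\xi'}(u)|^2\lesssim
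Q(x):=\int\rho(u)\Gamma_j(x+hu)\,du+\Delta K(x)^2 .
\]

The values of $\xi$ form a product grid with spacing $\tau\in\{2,\sqrt3\}$.
Consider $\psi(\xi)=q_j(x+h\tilde\sigma\xi)$ on this grid, and let $\delta_i$ be
the forward difference in coordinate $i$. Whenever the left-hand side is
defined,
\[
\delta_{i_0}\cdots\delta_{i_k}\psi(\xi)=(h\tau)^k\int_{[0,1]^k}
\Theta_{\xi',\xi}\Bigl(\tau\sum_{l=1}^kt_l\tilde\sigma_{i_l}\Bigr)
[\tilde\sigma_{i_1},\dots,\tilde\sigma_{i_k}]\,dt,
\]
where $\xi'$ is the next grid point after $\xi$ in direction $i_0$. So all
differences of order at least $k+1$ are $O(h^k\sqrt{Q(x)})$. By Newton's
interpolation formula on the grid, $\psi$ lies within $O(h^k\sqrt{Q(x)})$ of a
polynomial of degree at most $k$.

It remains to treat the other terms of the scheme. Let
$b(t)=\tilde b_2+t\tilde b_3+t^2\tilde b_4$, where tildes denote the
regularised coefficients at $(x,\zeta)$. Then
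$q_j(\tilde\Phi(x,\zeta))-\psi(\xi)=h^2\chi(h)$, with
\[
\chi(t)=\int_0^1\nabla q_j\bigl(x+t\tilde\sigma\xi+\theta t^2b(t)\bigr)\cdot b(t)\,d\theta .
\]
The derivative $\chi^{(k-1)}$ involves derivatives of $q_j$ of orders
$1,\dots,k$ only, so it is $O(K(x))$ on $[0,h]$. For each $l$, the Taylor
coefficient of $t^l$ in $t^2\chi(t)$ is a polynomial in $\zeta$ of weighted
degree at most $l$. Hence $h^2\chi(h)$ lies within $O(h^{k+1}K(x))$ of
$\mathcal P_k$.

Altogether, the squared $L^2$-distance from $q_j(\tilde\Phi(x,\cdot))$ to
$\mathcal P_k$ is $O(\Delta^kQ(x))$. Its expectation at $x=\tilde X_{j-1}$ is
the $j$-th term of \eqref{eq:R}. By \eqref{eq:K} and \eqref{eq:square},
\[
R_k(\varphi(\tilde X_J))\lesssim\Delta^k\sum_j(G_j+\Delta I_j)\lesssim\Delta^kI_J .
\qquad\qed
\]

\subsection{Proof of Theorem~\ref{th:lip}}
In this proof all constants depend only on $L$ and $T$. Put $b=|A(x_0)|$. We
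may assume $b>0$, since otherwise the chain is constant.

It suffices to treat $s=1$ and $[f]_1=1$. Indeed, let $[f]_s=1$. The function
$\inf_y\{f(y)+\delta^{s-1}|x-y|\}$ is $\delta^{s-1}$-Lipschitz and lies within
$\delta^s$ of $f$. The general case then follows from \eqref{eq:tri} with
$\delta=bh$.

By mollification at fixed $J$, we may assume that $f$ and $A$ are $C^1$. Take
$L\ge1$ and set $\Lambda=24L^2$. Since $\Var f(X_J)\lesssim b^2$, we may also
assume $\Lambda\Delta\le1$.

\emph{Step 1: the lazy scheme.} Let $\theta_1,\dots,\theta_J$ be i.i.d.\ uniform
on $[0,1]$ and independent of the $\xi_j$. Put $w_j=(\Delta,h\xi_j)\in\R^{1+m}$,
$Y_0=x_0$, $S_0=A(x_0)$ and
\[
Y_j=Y_{j-1}+S_{j-1}w_j,\qquad e_j=A(Y_j)-S_{j-1},\qquad S_j=S_{j-1}+\theta_je_j .
\]
Write $\E_j$ for conditioning on $(\xi_l,\theta_l)_{l\le j}$. A prime on a
$d\times(1+m)$ matrix denotes its last $m$ columns.

The matrix $S_j$ is a convex combination of $A(Y_0),\dots,A(Y_j)$. The
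Burkholder and Khintchine inequalities hold in Hilbert space with universal
constants. Together with Gronwall's lemma they give
$\|\max_j|S_j|\|_4\lesssim b$ and $\|Y_j-Y_{j-1}\|_4\lesssim bh$. Next,
$A(Y_j)-S_j=(1-\theta_j)e_j$, so
\[
\|e_{j+1}\|_4\le L\|Y_{j+1}-Y_j\|_4+5^{-1/4}\|e_j\|_4 .
\]
Hence $\|e_j\|_4\lesssim bh$. Thus $Y$ is the Euler scheme with an adapted error
of size $bh$ in its coefficients, and Gronwall's lemma gives
$\|Y_J-X_J\|_2\lesssim bh$.

Define $R_1$ by \eqref{eq:R} with $\E_{j-1}$ as the conditional expectation.
This does not change $R_1(f(X_J))$, and \eqref{eq:tri} still holds. It
therefore suffices to prove $R_1(F)\lesssim b^2\Delta$ for $F=f(Y_J)$.

\emph{Step 2: gradients.} Define
\[
v_j(y,z)=\E[F\mid Y_j=y,\,S_j=z],\qquad
\hat v_j(y,z,\theta)=v_j\bigl(y,z+\theta(A(y)-z)\bigr),
\]
and
\[
P_j=\nabla_y\hat v_j(Y_j,S_{j-1},\theta_j),\qquad
\bar P_j=\nabla_yv_j(Y_j,S_j),\qquad\beta_j=\nabla_zv_j(Y_j,S_j),
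\]
with $P_0=\bar P_0$. Then $|P_J|\le1$ and $\beta_J=0$. The chain rule gives
\[
\bar P_j=\E_jP_{j+1},\qquad|P_j-\bar P_j|\le L|\beta_j|,\qquad
\beta_j=\E_j\bigl[P_{j+1}w_{j+1}^\top+(1-\theta_{j+1})\beta_{j+1}\bigr].
\]
Let $\gamma_j^2=\E_j|P_{j+1}-\bar P_j|^2$. By the Bessel and Cauchy--Schwarz
inequalities,
\[
|\beta_j|^2\le2\Delta(\Delta|\bar P_j|^2+\gamma_j^2)+\tfrac23\E_j|\beta_{j+1}|^2 .
\]
Summing, we get
\[
\sum_{l=j}^{J-1}\E_j|\beta_l|^2\le6\Delta\sum_{l=j}^{J-1}\E_j(\Delta|\bar P_l|^2+\gamma_l^2).
\]
On the other hand, Young's inequality and the choice of $\Lambda$ give
\[
|P_l|^2\le(1+\Lambda\Delta)|\bar P_l|^2+\frac{|\beta_l|^2}{12\Delta}
=\E_l|P_{l+1}|^2-\gamma_l^2+\Lambda\Delta|\bar P_l|^2+\frac{|\beta_l|^2}{12\Delta}.
\]
The last two displays imply
\[
|P_j|^2+\tfrac12\sum_{l=j}^{J-1}\E_j\gamma_l^2
\le1+(\Lambda+\tfrac12)\Delta\sum_{l=j}^{J-1}\E_j|P_{l+1}|^2 .
\]
By backward Gronwall,
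\begin{equation}\label{eq:grad}
|P_j|+|\bar P_j|\lesssim1,\qquad
\sum_{l=j}^{J-1}\E_j\bigl(\gamma_l^2+|\beta_l|^2/\Delta\bigr)\lesssim1 .
\end{equation}
In particular $|\beta_j|\lesssim h$. The argument applies to the chain started
at time $j$ from any value of $(Y_j,S_{j-1},\theta_j)$. So
$|\nabla_y\hat v_j|\lesssim1$ everywhere.

\emph{Step 3: exchanging two increments.} Let $1\le j<J$. Let $\eta$ be a
function of $(\xi_j,\xi_{j+1})$ with $\E[\eta\mid\xi_j+\xi_{j+1}]=0$. We claim
that
\begin{equation}\label{eq:swap}
\E_{j-1}[F\eta]=\E_{j-1}[K_j\eta],
\end{equation}
where
\[
K_j=(1-\theta_j)\bigl(P_{j+1}\cdot e_jw_{j+1}
+(1-\theta_{j+1})\langle\beta_{j+1},e_j\rangle\bigr).
\]
To see this, regard
$\E_{j+1}F=\hat v_{j+1}(Y_j+S_jw_{j+1},S_j,\theta_{j+1})$ as a function
$\psi(\theta_j)$, all other variables being fixed. The value
\[
\psi(0)=\hat v_{j+1}\bigl(Y_{j-1}+S_{j-1}(w_j+w_{j+1}),S_{j-1},\theta_{j+1}\bigr)
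\]
depends on $\xi_j,\xi_{j+1}$ only through their sum. Hence
$\E_{j-1}[\psi(0)\eta]=0$. Also
$\int_0^1\psi=\psi(0)+\int_0^1(1-\theta)\psi'(\theta)\,d\theta$ and
$(1-\theta_j)\psi'(\theta_j)=K_j$. This proves \eqref{eq:swap}. By Steps 1
and~2, $\|K_j\|_2\lesssim b\Delta$.

\emph{Step 4: the retained coefficients vary slowly.} For $0\le j<J$, put
$Z_j=\E_j[F\xi_{j+1}]$. We show that
\begin{equation}\label{eq:Z}
\sum_{j=1}^{J-1}\E|Z_j-Z_{j-1}|^2\lesssim b^2\Delta .
\end{equation}
Bessel's inequality and $|\nabla_y\hat v_{j+1}|\lesssim1$ give
$|Z_j|\lesssim h|S_j|$. Thus $N_j=Z_j-hS_j'^\top\bar P_j$ satisfies
$\|N_j\|_4\lesssim bh$. Define
\[
\varepsilon_j=h+\|\gamma_{j-1}\|_2+\|\gamma_j\|_2+(\|\beta_j\|_2+\|\beta_{j+1}\|_2)/h .
\]
By \eqref{eq:grad}, $\sum_j\varepsilon_j^2\lesssim1$, so
$h\sum_j\varepsilon_j\lesssim1$. Both $\|P_{j+1}-\bar P_{j-1}\|_2$ and
$\|\bar P_j-\bar P_{j-1}\|_2$ are $O(\varepsilon_j)$. By H\"older's inequality,
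\[
K_j=(1-\theta_j)\,h\,\bar P_{j-1}\cdot e_j'\xi_{j+1}+K_j^*,\qquad
\|K_j^*\|_{4/3}\lesssim b\Delta\varepsilon_j .
\]
Apply \eqref{eq:swap} to the coordinates of $\eta_j=\xi_{j+1}-\xi_j$. The
variables $\theta_j$ and $\xi_{j+1}$ are independent of each other and of
everything that determines $e_j$. Hence
\[
\E_{j-1}Z_j-Z_{j-1}=\tfrac h2\,\E_{j-1}[e_j']^\top\bar P_{j-1}+\E_{j-1}[K_j^*\eta_j].
\]
We compare this with the identity
\begin{equation}\label{eq:SP}
S_j'^\top\bar P_j-S_{j-1}'^\top\bar P_{j-1}
=\theta_je_j'^\top\bar P_{j-1}+\theta_je_j'^\top(\bar P_j-\bar P_{j-1})
+S_{j-1}'^\top(\bar P_j-\bar P_{j-1}).
\end{equation}
Since $\E\theta_j=\frac12$, the leading terms cancel in
$D_j=\E_{j-1}N_j-N_{j-1}$. What remains is
\[
D_j=\E_{j-1}\bigl[K_j^*\eta_j-h\theta_je_j'^\top(\bar P_j-\bar P_{j-1})
-hS_{j-1}'^\top(\bar P_j-P_j)\bigr].
\]
The last two terms inside the brackets have $L^{4/3}$-norm
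$O(b\Delta\varepsilon_j)$. Khintchine's inequality gives
$\|N_{j-1}\cdot\eta_j\|_4\lesssim bh$. Therefore
$|\E[N_{j-1}\cdot D_j]|\lesssim b^2\Delta\,h\varepsilon_j$, and
\[
\sum_{j=1}^{J-1}\E|N_j-N_{j-1}|^2
=\E|N_{J-1}|^2-\E|N_0|^2-2\sum_{j=1}^{J-1}\E[N_{j-1}\cdot D_j]\lesssim b^2\Delta .
\]

To obtain \eqref{eq:Z}, it remains to bound the sum over $j$ of the second
moments of \eqref{eq:SP} by $Cb^2$. The two terms containing $e_j$ have
$L^2$-norm $O(bh)$, which suffices. For the third term, let
$S_j^*=\max_{l\le j}|S_l|^2$ and $S_{-1}^*=0$. Summation by parts and the
conditional bound in \eqref{eq:grad} give
\[
\sum_l\E\bigl[S_{l-1}^*|\bar P_l-\bar P_{l-1}|^2\bigr]
=\sum_j\E\Bigl[(S_j^*-S_{j-1}^*)\sum_{l>j}\E_j|\bar P_l-\bar P_{l-1}|^2\Bigr]
\lesssim\E S_J^*\lesssim b^2 .
\]

\emph{Step 5: the discarded coefficients.} For $U\subset\{1,\dots,m\}$, write
$\xi_j^U=\prod_{i\in U}\xi_j^i$. Let $|U|\ge2$, $i=\max U$ and
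$U'=U\setminus\{i\}$. The variable $\eta=\xi_j^U-\xi_j^{U'}\xi_{j+1}^i$ changes
sign when $\xi_j^i$ and $\xi_{j+1}^i$ are exchanged, so \eqref{eq:swap} applies.
Since $U'\neq\emptyset$, we obtain for $j<J$
\[
\E_{j-1}[F\xi_j^U]=\E_{j-1}[(Z_j^i-Z_{j-1}^i)\xi_j^{U'}]
+\E_{j-1}[K_j\xi_j^U]-\E_{j-1}[K_j\xi_j^{U'}\xi_{j+1}^i].
\]
The map $U\mapsto(U',i)$ is injective. Three applications of Bessel's
inequality thus give
\[
\sum_{|U|\ge2}\E\bigl(\E_{j-1}[F\xi_j^U]\bigr)^2
\le3\E|Z_j-Z_{j-1}|^2+6\E K_j^2 .
\]
The term $j=J$ of \eqref{eq:R} is at most
$\E(F-\E_{J-1}F)^2\le\Delta\E|S_{J-1}|^2$. Summing over $j$, and using
\eqref{eq:Z} and $\|K_j\|_2\lesssim b\Delta$, we get
$R_1(F)\lesssim b^2\Delta$. \qed

\subsection{Proof of Theorem~\ref{th:holder}}
Since $[f]_k\lesssim[f]_s$ for $s>k$, we may assume $s\le k$ and $[f]_s=1$. We
may also take $\Delta$ small, because $\Var f(X_J)\lesssim1$.

The function $\varphi=f*\omega_h$ satisfies $|f-\varphi|\lesssim h^s$ and
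$|D^n\varphi|\lesssim h^{-(n-s)^+}$ for $n\ge1$. Hence
$\lambda_n|D^n\varphi|\lesssim h^{s-k}$, and Theorem~\ref{th:smooth} gives
$R_k(\varphi(\tilde X_J))\lesssim h^{2s}$. Finally,
\[
\|f(X_J)-\varphi(\tilde X_J)\|_2\lesssim h^s+h^{-(1-s)^+}h^r\lesssim h^s,
\]
and \eqref{eq:tri} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:kink}}
We need a small ball estimate at the scale of one step. Its proof is an
induction of Lindeberg type, in the spirit of \cite{Bo}.

\begin{lemma}\label{lem:ball}
Let $(U_j)$ be a real adapted process, and let $\E_j$ denote conditioning on
$\mathcal G_j$. Suppose that the increments $u_j=U_{j+1}-U_j$ satisfy
\[
|u_j|\lesssim h,\qquad|\E_ju_j|\lesssim\Delta,\qquad
|\E_ju_j^2-\Delta|\lesssim\Delta(|U_j|+h).
\]
Then $\PP(|U_J|\le\delta)\lesssim\delta$ for all $\delta\ge h$.
\end{lemma}

\begin{proof}
Let $t_j=j\Delta$. For $\kappa,B\ge1$ to be chosen, consider the finite number
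\[
a=\sup_{1\le j\le J}\ \sup_{\delta\ge Bh}\
e^{-\kappa t_j}\sqrt{t_j}\;\PP(|U_j|\le\delta)/\delta .
\]
The implied constants below do not depend on $\kappa$ or $B$. Fix $j$ and
$\delta\ge Bh$. Put $v_l=\delta^2+t_j-t_l$ and
$\pi_v(y)=v^{-1/2}e^{-y^2/(2v)}$. We have
$\partial_v\pi=\frac12\partial_y^2\pi$, and $\Delta\le v_{l+1}\le v_l\le2v_{l+1}$
for $l<j$. Taylor's formula therefore gives
\[
\E_l\pi_{v_{l+1}}(U_{l+1})-\pi_{v_l}(U_l)
\lesssim\Delta\,(v_l^{-1}+hv_l^{-2})\,e^{-U_l^2/(8v_l)} .
\]
Splitting the line into intervals of length $\sqrt{v_l}\ge Bh$ shows that
$\E e^{-U_l^2/(8v_l)}\lesssim a\,e^{\kappa t_l}\sqrt{v_l/t_l}$ for $l\ge1$.

Now sum from $l_0=\lceil j/2\rceil$ to $j-1$. Both $t_{l_0}$ and $v_{l_0}$ are
at least $t_j/2$. Hence
\begin{align*}
\frac{\PP(|U_j|\le\delta)}{\delta}\lesssim\E\pi_{\delta^2}(U_j)
&\lesssim t_j^{-1/2}\Bigl(1+a\sum_{l_0\le l<j}\Delta\,e^{\kappa t_l}
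\bigl(v_l^{-1/2}+hv_l^{-3/2}\bigr)\Bigr)\\
&\lesssim t_j^{-1/2}e^{\kappa t_j}\bigl(1+a(\kappa^{-1/2}+B^{-1})\bigr).
\end{align*}
Thus $a\le C+Ca(\kappa^{-1/2}+B^{-1})$. For large fixed $\kappa$ and $B$ we get
$a\le2C$. The range $h\le\delta<Bh$ follows by monotonicity.
\end{proof}

By Theorem~\ref{th:holder} and \eqref{eq:tri}, we may assume that $f_0=0$ and
that $\Delta$ is small. Let
\[
\ell_*=\ell\,\bigl(|\sigma^\top\nabla\ell|^2+\ell^2\bigr)^{-1/2}.
\]
By \eqref{eq:nonchar}, we have $\ell_*\in C_b^2$, $|\ell_*|\asymp|\ell|$ and
$|\sigma^\top\nabla\ell_*|^2=1+O(|\ell_*|)$. Also
$\sigma*\omega_h=\sigma+O(h^2)$. By Taylor's formula, Lemma~\ref{lem:ball}
applies to both $\ell_*(X_j)$ and $\ell_*(\tilde X_j)$. Therefore
\begin{equation}\label{eq:ball}
\PP(|\ell(X_J)|\le\delta)+\PP(|\ell(\tilde X_J)|\le\delta)\lesssim\delta,
\qquad\delta\ge h .
\end{equation}

Choose a smooth function $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on
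$[1,\infty)$. Put $\varphi=c\,\ell^p\,\vartheta(\ell/h)$. Then
\[
|f-\varphi|\lesssim h^p1_{\{|\ell|\le h\}},\qquad
\lambda_n|D^n\varphi|\lesssim1+h^{p-k}1_{\{|\ell|\le h\}}\quad(1\le n\le N).
\]
By \eqref{eq:ball}, $\PP(|\ell(\tilde X_J+hu)|\le h)\lesssim h(1+|u|)$. Since
$\rho(u)(1+|u|)$ is integrable, Theorem~\ref{th:smooth} yields
\[
R_k(\varphi(\tilde X_J))\lesssim h^{2k}+h^{2p+1}.
\]
Next, \eqref{eq:ball} gives $\|f(X_J)-\varphi(X_J)\|_2^2\lesssim h^{2p+1}$.
Finally, $|\nabla\varphi|\lesssim1+h^{p-1}$ and $r=\max(k,2)$, so
\[
\|\varphi(X_J)-\varphi(\tilde X_J)\|_2^2\lesssim(1+h^{2p-2})h^{2r}
\lesssim h^{2k}+h^{2p+2}.
\]
The claim follows from \eqref{eq:tri}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Both schemes reduce to $X_J=h\sum_j\xi_j$. Write $\Sigma x=x^1+\dots+x^m$.

(i) For $\lambda\ge1$, the function $f(x)=\lambda^{-s}e^{\mathrm i\lambda\Sigma x}$
has $[f]_s\lesssim1$. It suffices to bound from below the sum of the variances
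for its real and imaginary parts. Let $\chi$ be the characteristic function of
$\xi^1$, so that $\chi(t)=\cos t$ or $\chi(t)=(2+\cos\sqrt3t)/3$. The
coefficient of $H_\alpha=\xi^1\cdots\xi^{k+1}$ is discarded, and
\[
|a_{j,\alpha}(x)|=\lambda^{-s}\,|\chi'(\lambda h)|^{k+1}\,
|\chi(\lambda h)|^{m(J-j+1)-k-1}.
\]
For $\lambda=1/h$, the term $j=J$ alone contributes at least a constant times
$\Delta^s$. For $\lambda=1$, each of the $J$ terms contributes at least a
constant times $\Delta^{k+1}$.

(ii) Let $\tau$ be the grid spacing of $\xi^1$. The variable
$\Sigma X_{J-1}/h$ lies in a coset of $\tau\mathbb Z$, and at most two cosets
occur as $J$ varies. On any coset, $t\mapsto t_+^p$ is not a polynomial. So its
difference of order $k+1$ with step $\tau$ is nonzero at some point.

Consequently there is a possible value $t_0$ of $\Sigma X_{J-1}/h$, depending
only on the coset, with the following property. On
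$\{\Sigma X_{J-1}=ht_0\}$, the difference $\delta_1\cdots\delta_{k+1}$ of
$\xi\mapsto f(X_{J-1}+h\xi)$ at the lowest grid point has modulus
$\gtrsim h^p$. This difference annihilates $\mathcal P_k$, so the distance of
that function from $\mathcal P_k$ is $\gtrsim h^p$. By the local limit theorem,
the event has probability $\gtrsim h$. Hence the term $j=J$ of \eqref{eq:R} is
$\gtrsim h^{2p+1}$. \qed

\end{document}
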